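# A sharp diffusion threshold for the nonlinear stability of sufficiently wide bumps in an astrocyte–neural field

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized persistent activity can store a memory only if the resources it consumes do not set it in motion. Palmer, Cihak, Avitabile and Kilpatrick modeled this problem by coupling a neural field to a conserved resource that diffuses through astrocytes. Their stability analysis is linear, is limited to real modes of fixed sign at each bump edge, and locates the stability boundary numerically when the diffusion coefficient $D$ is positive. We work in their setting of a ring, cosine connectivity and Heaviside firing rate, with $D>0$, and prove nonlinear results in terms of an explicit drift gain $G$. Every bump on the wide branch with $G>1$ is unstable. Under an explicit width condition that does not involve $D$, every bump with $G<1$ is exponentially stable, up to translation, against all small perturbations that preserve the total resource. Some width condition is necessary: near the fold of the bump branches there are unstable wide bumps with $G<1$.

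**Relevance to Life Sciences.** For sufficiently wide bumps, the results give a formula for the astrocytic coupling needed to hold a memory in place. They also give a recycling rate below which no amount of coupling suffices.

**Mathematical Content.** We derive interface equations that remain valid when the edges reverse direction. They imply a renewal inequality for the mean edge speed, whose kernel has mass exactly $G$. A Volterra estimate that is uniform as $G\uparrow1$ controls the coupling between position and width. Instability is proved by constructing solutions that converge to the bump in backward time.

## 1 Introduction

In bump attractor models of working memory, the position of a patch of active neurons represents a remembered feature, and motion of the patch produces recall errors [12]. For a Heaviside firing rate, bumps can be studied by following their edges [2], often with the help of an Evans function [3]. Synaptic depression can make bumps move spontaneously [4, 9].

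Depression also makes the synaptic resource discontinuous at the edges. Kilpatrick and Bressloff showed that the linearization then depends on the direction in which each edge is displaced [4, 5]. Their method and its extensions [6] require perturbations that keep their signs, so the absence of growing modes does not establish stability. A similar piecewise linear structure occurs with activity-dependent delays [7]. Nonlinear stability results for discontinuous fronts in reaction–diffusion–ODE systems [8] use either a comparison principle or perturbations that leave the jump in place, and neither is available here.

The closest work is that of Palmer, Cihak, Avitabile and Kilpatrick [1]. They introduced the model studied below, constructed its bumps, and built an Evans function for each sign pattern. From numerical double roots and simulations, they concluded that strong diffusion and replenishment stabilize bumps. They also pointed out that their method cannot treat oscillatory perturbations.

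We prove this stabilization for the nonlinear equations, without any sign restriction, and find its threshold in closed form for sufficiently wide bumps (Theorem 1 and Corollary 2). We also show that the same threshold fails near the fold. The main observation is that an edge crossing recently visited tissue meets a smaller resource contrast than an edge crossing undisturbed tissue. Arbitrary edge motions can therefore be bounded by the kernels that describe monotone motion exactly.

## 2 Astrocyte–neural field model

On the ring $\mathbb T=\mathbb R/2\pi\mathbb Z$, the activity $u$, synaptic resource $q$ and astrocytic resource $a$ obey [1]

$$
\begin{aligned}
u_t&=-u+\int_{\mathbb T}\cos(x-y)\,q(y,t)H(u(y,t)-\theta)\,dy,\\
q_t&=\gamma a(1-q)-\beta H(u-\theta)q,\\
a_t&=Da_{xx}-q_t .
\end{aligned}\tag{1}
$$

Here $H$ is the Heaviside function and $\beta,\gamma,\theta,D>0$. A *state* is a triple $(u,q,a)\in C^1\times L^1\times C^0$ with

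$$0\le q\le1,\qquad a\ge0,\qquad \frac1{2\pi}\int_{\mathbb T}(q+a)\,dx=1 .$$

The last quantity is conserved. We measure distance by $\|u\|_{C^1}+\|q\|_1+\|a\|_\infty$, so $q$ may be perturbed by order one on a small set. Solutions are continuous paths of states that satisfy the integrated form of (1).

The problem is locally well posed, with a uniform existence time, near any state in which $a>0$ and $u$ crosses $\theta$ transversally. Indeed, $u\mapsto H(u-\theta)$ is then Lipschitz from $C^1$ to $L^1$. Given paths $(u,a)$, the linear equation for $q$ preserves $[0,1]$, and its solution depends on them in a Lipschitz way in $L^1$. The heat semigroup maps $L^1$ to $C^0$ with norm $O(t^{-1/2})$ for small $t$. Hence the Duhamel map for $(u,a)$ is a contraction for short times.

We call a stationary state *exponentially stable* if there are $C,\alpha>0$ with the following property. Every state at a sufficiently small distance $\varepsilon$ generates a global solution whose distance from a fixed translate of the stationary state is at most $C\varepsilon e^{-\alpha t}$, and the translation has size at most $C\varepsilon$.

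We call it *unstable* if some solution on $(-\infty,0]$ converges to it as $t\to-\infty$ and is not one of its translates at $t=0$. The translates form a compact set, so this rules out orbital Lyapunov stability.

## 3 Stationary bumps and their drift gain

The bumps found in [1] have half-width $\Delta\in(0,\pi/2)$ and resource level $c\in(0,1)$ determined by

$$\gamma\Delta(1-c)^2=\pi\beta c,\qquad \theta=c\sin2\Delta .\tag{2}$$

Write $d=1-c$, and let $\chi_0$ be the indicator of $I_0=(-\Delta,\Delta)$. The profiles are

$$U=2c\sin\Delta\cos x,\qquad Q=1-d\chi_0,\qquad A=d\Delta/\pi .$$

Set

$$\omega=1-\cot^2\Delta-\frac{d\cot\Delta}{(1+c)\Delta}.$$

The first equation in (2) defines an increasing function $c(\Delta)$. The logarithmic derivative of $c(\Delta)\sin2\Delta$ is

$$\frac{d}{(1+c)\Delta}+2\cot2\Delta=-\omega\tan\Delta,$$

which is strictly decreasing. Thus each $\theta$ below a fold value gives one *narrow* bump, with $\omega<0$, and one *wide* bump, with $\omega>0$. Wide bumps have $\Delta>\pi/4$.

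Define the *drift gain*

$$G=G_1+G_2,\qquad G_1=\frac{\pi}{2\gamma\Delta},\qquad G_2=\frac{(1-c)(\pi-\Delta)(1-\Delta\cot\Delta)}{\Delta D}.$$

Our width condition is

$$\tan\Delta\ \ge\ 6+\frac{15(1-c)}{c^2}.\tag{W}$$

It gives $\Delta>1.405$ and $d\cot\Delta\le1/15$, and therefore $\omega>0.92$.

**Theorem 1.** *Consider a bump (2) with $D>0$.*

1. *If it is narrow, or if it is wide and $G>1$, then it is unstable.*
2. *If (W) holds and $G<1$, then it is exponentially stable.*
3. *If it is wide and $G(1+14\cot\Delta)<1$, then it is exponentially stable.*
4. *If $0<\omega<(1-c)/(1+c)$, then one can multiply $\beta$ and $\gamma$ by a common factor, which leaves the bump unchanged, and choose $D$ so that $G<1$ and the bump is unstable.*

**Corollary 2.** *Assume (W). If $\gamma\Delta\le\pi/2$, the bump is unstable for every $D>0$. Otherwise it is unstable for $0<D<D_*$ and exponentially stable for $D>D_*$, where*

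$$\boxed{D_*=\frac{(1-c)(\pi-\Delta)(1-\Delta\cot\Delta)}{\Delta-\pi/(2\gamma)}}$$

*The wide bump satisfies (W) whenever $\theta\le0.1$ and $\beta\le\gamma/20$. For arbitrary $\beta,\gamma$, it satisfies (W) for all sufficiently small $\theta$.*

*Proof.* The first assertions restate parts 1 and 2. If $\beta\le\gamma/20$, then (2) gives $c(\Delta)>0.724$ for $\Delta\ge1.5$. Since $0.724\sin3>0.1$, the wide bump has $\Delta>1.5$ when $\theta\le0.1$. Then $\tan\Delta>14.1$, while the right side of (W) is below $14$. Finally, as $\theta\downarrow0$ on the wide branch, $\Delta\uparrow\pi/2$ and $c$ has a positive limit. ∎

## 4 Stability of stationary bumps

We use the constants

$$k=\gamma A,\qquad K=k+\beta=\frac kc,\qquad \Gamma=\gamma d,\qquad r=\frac\Gamma K=\frac{c\pi}\Delta,\qquad L=\frac1k+\frac{1+r}D,$$

$$h=\frac d{2c},\qquad \kappa=\cot^2\Delta,\qquad \zeta=\frac{\cot\Delta}{2(1+c)\Delta},\qquad j=\frac{\Delta}{(\pi-\Delta)(1-\Delta\cot\Delta)} .$$

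They satisfy

$$G_1=\frac d{2k}=\frac hK,\qquad \frac dD=jG_2,\qquad \omega=1-\kappa-2d\zeta .$$

The function $(1-\Delta\cot\Delta)/\Delta^2$ is a power series in $\Delta^2$ with positive coefficients, so it increases. Hence $j$ decreases on $(0,\pi/2]$ to the value $1$.

Hats denote Laplace transforms, $*$ denotes convolution in time, and $E_\xi(t)=\xi e^{-\xi t}$. Constants $C$ may depend on the parameters.

### 4.1 Linearized resource equations

With the edges held fixed, small resource perturbations $\mathbf y=(p,\eta)$ satisfy

$$p_t=-Kp+\Gamma\eta\quad\text{on }I_0,\qquad \eta_t=D\eta_{xx}-\chi_0p_t\quad\text{on }\mathbb T.\tag{3}$$

Give $L^2(I_0)\times L^2(\mathbb T)$ the squared norm $r^{-1}\int p^2+\int\eta^2$. Then (3) reads $\mathbf y_t=-\Lambda\mathbf y$, where $\Lambda\ge0$ is the self-adjoint operator of the closed form

$$\mathfrak a(\mathbf y)=D\int_{\mathbb T}\eta_x^2+\Gamma\int_{I_0}(p/r-\eta)^2 .$$

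Its kernel is spanned by $\mathbf y_*=(r,1)/(2\pi(1+c))$. The orthogonal projection off the kernel is

$$\Pi\mathbf y=\mathbf y-\Big(\int p+\int\eta\Big)\mathbf y_*.$$

Subtracting $(r,1)$ times the mean of $\eta$ and using Poincaré's inequality gives

$$\|\Pi\mathbf y\|^2\le r\big(\|p/r-\eta\|_2+\|\eta_x\|_2\big)^2+\|\eta_x\|_2^2\le\Big(\frac1K+\frac{1+r}D\Big)\mathfrak a(\mathbf y).$$

Thus $\Lambda\ge1/L$ on the range of $\Pi$. Moreover,

$$\|\Pi e^{-t\Lambda}(0,f)\|_\infty\le Ce^{-t/L}\min\{\|f\|_\infty,\ (1+t^{-1/2})\|f\|_1\}.\tag{4}$$

For $t\le1$ this follows from heat kernel bounds and Gronwall's inequality. For $t\ge1$ the spectral theorem bounds $\eta$ in $H^1$, and the first equation in (3) then bounds $p$, since $K>1/L$.

For $\psi\in\{\sin,\cos\}$, let $Y_\psi(x,t)$ be the second component of $\Pi e^{-t\Lambda}(r\psi,0)$. It has the parity of $\psi$. Since $(r\psi,0)$ lies in the form domain and $\Lambda$ is self-adjoint,

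$$\|Y_\psi(\cdot,t)\|_{H^1}\le Ce^{-t/L},\qquad \int_{I_0}\psi\,[\Pi e^{-t\Lambda}(0,f)]_p\,dx=\int_{\mathbb T}f\,Y_\psi(\cdot,t)\,dx.\tag{5}$$

The astrocytes will act on the position and the width of the bump through the kernels

$$P(t)=\frac{d\,Y_{\sin}(\Delta,t)}{cG_2\sin\Delta},\qquad M(t)=\frac{\cot\Delta}{2c\sin\Delta}Y_{\cos}(\Delta,t).$$

**Lemma 3.** *The kernel $P$ is a probability density of the form $E_K*P_1*P_2$. Here $P_1$ is a probability measure on $[0,\infty)$, and $P_2$ is a mixture of exponential densities with rates at least $1/L$. Their means satisfy*

$$\tau_1\le0.178\,\frac{1+r}D,\qquad \tau_2=\frac{(1+c)\Delta(\pi-\Delta)}{3D}.$$

*Proof.* Eliminating $\hat p$ gives the Dirichlet problem

$$\Big[-D\partial_x^2+z\Big(1+\frac{\Gamma\chi_0}{z+K}\Big)\Big]\hat Y_{\sin}=\frac{\Gamma\chi_0\sin x}{z+K}\quad\text{on }(0,\pi).$$

Put $\mu_1^2=\frac zD\big(1+\frac\Gamma{z+K}\big)$ and $\mu_2^2=z/D$. The Green function has diagonal value at $\Delta$ equal to

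$$\mathcal G(z)=\frac1{D\,[\mu_1\coth(\mu_1\Delta)+\mu_2\coth(\mu_2(\pi-\Delta))]},$$

and

$$\hat Y_{\sin}(\Delta,z)=r\,\frac K{z+K}\left(\int_0^\Delta\sin x\,\frac{\sinh\mu_1x}{\sinh\mu_1\Delta}\,dx\right)\mathcal G(z).\tag{6}$$

At $z=0$ this equals $cG_2\sin\Delta/d$, so $\hat P(0)=1$.

By the product formula for $\sinh$, the ratio in (6) is completely monotone in $\mu_1^2$. Also $\mu_1^2$ is a positive function of $z$ with completely monotone derivative. The integral is therefore completely monotone in $z$. By Bernstein's theorem it is, after normalization, the transform of a probability measure $P_1$. The integral equals

$$\sin\Delta\,\frac{\mu_1\coth\mu_1\Delta-\cot\Delta}{1+\mu_1^2},$$

and expansion at $z=0$ gives

$$\tau_1=\frac{1+r}D\Big(1-\frac{\Delta^2}{3(1-\Delta\cot\Delta)}\Big)\le\frac{1+r}D\Big(1-\frac{\pi^2}{12}\Big).$$

Next, let $\mathbf y_\Delta$ be the odd element with $\mathfrak a(\mathbf y,\mathbf y_\Delta)=\eta(\Delta)$ for all odd $\mathbf y$ in the form domain. The second component of $\Lambda(z+\Lambda)^{-1}\mathbf y_\Delta$ is half the Green function with pole $\Delta$. Hence

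$$\mathcal G(z)=2\int_{[1/L,\infty)}\frac{\xi^2}{z+\xi}\,\mathsf m(d\xi),$$

where $\mathsf m$ is the spectral measure of $\mathbf y_\Delta$. After normalization this gives $P_2$. Expanding the explicit formula for $\mathcal G$ at zero gives $\tau_2$. ∎

For $M$ we need only a norm bound, which is proved in Appendix A.

**Lemma 4.** *Let $\Omega=(\kappa+2\zeta)G_1+d\|M\|_{L^1}$. If $\Delta\ge\pi/4$, then $\Omega\le3.5\,G\cot\Delta$. If $\tan\Delta\ge6$, then $\Omega\le(\frac43G_1+\frac12G_2)\cot\Delta$.*

### 4.2 Interface equations without a sign ansatz

We first prescribe the edges. Let $x_\pm=\pm(\Delta+b_\pm(t))$ with $b_\pm$ small and Lipschitz, and let $\chi$ be the indicator of $I(t)=(x_-,x_+)$. The displacement, width perturbation and mean edge speed are

$$\phi=\frac{b_+-b_-}2,\qquad w=\frac{b_++b_-}2,\qquad N=\frac{|b_+'|+|b_-'|}2=\max\{|\phi'|,|w'|\}.$$

Let $(q,a)$ solve the resource equations in (1) with $\chi$ in place of $H(u-\theta)$, subject to the state constraints. Put $\eta=a-A$. We consider two time intervals.

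* *Forward case.* Time ranges over $[0,t_1]$, we fix $\lambda\in[-1/(2L),0]$, and $\varepsilon_0$ is the initial value of $|b_+|+|b_-|+\|q-Q\|_1+\|\eta\|_\infty$.
* *Backward case.* Time ranges over $(-\infty,t_1]$, we fix $\lambda>0$, and $\varepsilon_0=0$. We assume that $b_\pm$, $b_\pm'$, $\|q-Q\|_1$ and $\|\eta\|_\infty$ are $O(e^{\lambda t})$.

Convolutions run over the past within the interval. Write $|f|_\lambda=\sup e^{-\lambda t}|f(t)|$, with a second subscript for the spatial norm of a field. Let

$$\delta=\sup_t\big(|b_+|+|b_-|+\|q-Q\|_1\big),\qquad \mathcal N=|N|_\lambda+|w|_\lambda .$$

To isolate the effect of the jumps, let $q^0\in[c,1]$ solve

$$q^0_t=k(1-q^0)-\beta\chi q^0.$$

It starts from $1-d\chi$ in the forward case, and is the bounded solution in the backward case. The *edge layer* $\ell=q^0-(1-d\chi)$ is supported within distance $\delta$ of $\pm\Delta$. It lies in $[0,d]$ inside $I(t)$ and in $[-d,0]$ outside.

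Let $m_\pm$ and $n_\pm$ be the integrals of the positive and negative parts of $\ell$ near $\pm\Delta$. Set

$$m=m_++m_-,\qquad n=n_++n_-,\qquad \sigma_\pm=Km_\pm-kn_\pm .$$

**Lemma 5.** *We have*

$$0\le Km_\pm\le d\,E_K*\max(b_\pm',0),\qquad 0\le kn_\pm\le d\,E_k*\max(-b_\pm',0).$$

*The upper bounds are equalities when $b_\pm$ is strictly monotone.*

*Proof.* Consider the right edge. For $x\in I(t)$ near $\Delta$, let $t_x$ be the last time before $t$ at which the edge visited $x$, or $-\infty$ if there is none. Then $\ell(x,t)\le de^{-K(t-t_x)}$.

The set of such $x$ with $t_x\ge s$ has measure

$$b_+(t)-\min_{[s,t]}b_+\le\int_s^t\max(b_+',0),$$

where in the forward case $b_+$ is extended as a constant to negative times. Integrating against $Ke^{-K(t-s)}ds$ gives the bound on $m_+$. The other bounds follow in the same way, with decay rate $k$ outside $I(t)$.

A strictly monotone edge visits each point at most once, and $|\ell|=d$ just after the visit. All the inequalities are then equalities. ∎

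Summing over the two edges gives

$$Km\le d\,E_K*(N+w'),\qquad kn\le d\,E_k*(N-w').\tag{7}$$

The normalized excess input at each edge is

$$F_\pm=\frac1{2c\sin^2\Delta}\Big(\int_{I(t)}\cos(x_\pm-y)\,q(y,t)\,dy-\theta\Big).$$

**Lemma 6.** *For sufficiently small $\delta$,*

$$|\eta|_{\lambda,\infty}+|q-1+d\chi|_{\lambda,1}\le C(\varepsilon_0+\mathcal N),\tag{8}$$

*and*

$$\frac{F_+-F_-}2=\frac{m_+-m_-}{2c}+\frac{G_2}{2d}P*(\sigma_+-\sigma_-)+R_1,\tag{9}$$

$$\frac{F_++F_-}2=-\omega w+\frac{\kappa m}{2c}+\zeta(n-m)+M*(\sigma_++\sigma_-)+R_2,\tag{10}$$

*where $|R_i|_\lambda\le C(\varepsilon_0+\delta^{1/2}\mathcal N)$. Neither $C$ nor the bound required on $\delta$ depends on $t_1$.*

*Proof.* Define $p=rE_K*\eta$ on $I_0$, and write $q=q^0+\chi_0p+\rho$. Direct substitution gives

$$\rho_t=-(k+\beta\chi)\rho+\gamma\eta(Q-q)+\beta(1-\chi)\chi_0p .$$

With $\mathbf y=(p,\eta)$, it follows that

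$$|\rho|_{\lambda,1}+|\rho_t|_{\lambda,1}\le C(\varepsilon_0+\delta|\mathbf y|_{\lambda,\infty}).\tag{11}$$

The pair $\mathbf y$ solves (3) with the additional source $(0,\sigma-\rho_t)$, where $\sigma=-q^0_t=(k+\beta\chi)\ell$. The integral of $\sigma$ near $\pm\Delta$ is $\sigma_\pm$. Conservation of resource gives

$$Z:=\int p+\int\eta=2dw-m+n-\int\rho .$$

Therefore

$$\mathbf y(t)=Z(t)\mathbf y_*+\Pi e^{-t\Lambda}(0,\eta(0))+\int^t\Pi e^{-(t-s)\Lambda}(0,\sigma-\rho_t)(s)\,ds,\tag{12}$$

with the initial term omitted in the backward case. By (4), (7) and (11),

$$|\mathbf y|_{\lambda,\infty}\le C(\varepsilon_0+\mathcal N+\delta|\mathbf y|_{\lambda,\infty}).$$

Absorbing the last term proves (8).

On $I(t)$ we have $q=c+\ell+\chi_0p+\rho$. Thus

$$2c\sin^2\Delta\;F_\pm=2cw\cos2\Delta+m_\pm+m_\mp\cos2\Delta+\cos\Delta\int_{I_0}p\cos x\ \pm\ \sin\Delta\int_{I_0}p\sin x,$$

up to an error of weighted norm at most $C(\varepsilon_0+\delta\mathcal N)$.

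Insert (12) in the two integrals. By (5), $Y_\psi$ is Hölder continuous in $x$ with exponent $1/2$ and an exponentially decaying constant. We may therefore replace it by $Y_\psi(\pm\Delta,\cdot)$ on the support of $\sigma$. Up to errors of weighted norm $C(\varepsilon_0+\delta^{1/2}\mathcal N)$, this gives

$$\int_{I_0} p\sin x=Y_{\sin}(\Delta,\cdot)*(\sigma_+-\sigma_-),$$

$$\int_{I_0} p\cos x=\frac{c\sin\Delta}{(1+c)\Delta}(2dw-m+n)+Y_{\cos}(\Delta,\cdot)*(\sigma_++\sigma_-).$$

Taking the difference and the sum of $F_\pm$ yields (9) and (10). ∎

### 4.3 Stability under arbitrary small perturbations

By (7), the right side of (9) is bounded in absolute value by $\mathcal K*N+J*w'+|R_1|$, where

$$\mathcal K=G_1E_K+\tfrac12G_2P*(E_K+E_k),\qquad J=G_1E_K+\tfrac12G_2P*(E_K-E_k).$$

The kernel $\mathcal K$ is nonnegative and has mass $G$. Estimating $J*w'$ by its absolute value would lose the sharp threshold, so we remove this term by solving a Volterra equation.

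For a probability measure $f$ on $[0,\infty)$, let $T_f(t)=f((t,\infty))$ be its tail. Put

$$B=KG_2,\qquad \tilde P=\frac{1+c}2P+\frac d2P*E_k .$$

A nonnegative, nonincreasing kernel need not have an integrable resolvent [11]. We obtain an explicit bound from Lemma 3 by using lower bounds on hazard rates, a familiar device in renewal theory.

**Lemma 7.** *Suppose $\tan\Delta\ge6$ and $G<1$. The solution of $v+BT_{\tilde P}*v=f$ on $[0,t_1]$ satisfies*

$$|v|_{-\alpha}\le\big(7.5/c+o(1)\big)|f|_{-\alpha}\qquad\text{as }\alpha\downarrow0,$$

*uniformly in $t_1$ and $f$.*

*Proof.* For a probability density $g$ with finite mean, define the concave functional

$$\vartheta(g)=L-\|Lg-T_g\|_1=\operatorname{mean}(g)-2\int\max(T_g-Lg,0).$$

If $T_{g_1}\le Lg_1$, then $T_{g_1*g_2}=T_{g_2}+g_2*T_{g_1}\le T_{g_2}+Lg_1*g_2$. Consequently

$$\vartheta(g_1*g_2)\ge\operatorname{mean}(g_1)-\operatorname{mean}(g_2).$$

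Both $P_2$ and $E_k$ can serve as $g_1$. The first choice gives $\vartheta(P)\ge\tau_2-\tau_1-1/K$. Averaging the two choices gives $\vartheta(P*E_k)\ge-\tau_1-1/K$. Since $\Delta(\pi-\Delta)\ge2.43$ and $r\le2.24c$,

$$\vartheta(\tilde P)+\frac1K\ge\frac{1+c}2\tau_2-\tau_1\ge\frac{0.405(1+c)^2-0.178(1+2.24c)}D\ge\frac cD .$$

Put $X=cB/D$. Then

$$1+B\vartheta(\tilde P)\ge1-G_2+X>0,\qquad X=\frac{jG_2^2}{2G_1}\ge\frac{G_2^2}{2(1-G_2)}.\tag{13}$$

Multiply the transformed Volterra equation by $z+1/L$ and use $z\hat T_{\tilde P}=1-\hat{\tilde P}$. With $e_B(t)=e^{-(B+1/L)t}$, we obtain

$$v=\frac BL\,e_B*(L\tilde P-T_{\tilde P})*v+f-Be_B*f .$$

The kernel acting on $v$ has $L^1$ norm at most $B(L-\vartheta(\tilde P))/(1+BL)<1$. Hence

$$|v|_0\le\frac{1+2BL}{1+B\vartheta(\tilde P)}|f|_0\le\frac1c\cdot\frac{1+2G_2+6.5X}{1-G_2+X}|f|_0 .$$

The last fraction is at most $7.5$ provided $X\ge9.5G_2-6.5$. This follows from (13), because $20G_2^2-32G_2+13>0$.

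All the kernels have an exponential moment, so their weighted norms tend to the unweighted ones as $\alpha\downarrow0$. ∎

*Proof of Theorem 1, parts 2 and 3.* Consider a solution that starts at distance $\varepsilon$ from the bump and stays within a small distance $\delta_0$ on $[0,t_1]$. It has exactly two threshold crossings, which are $C^1$ in time. Also $\varepsilon_0\le C\varepsilon$ and $\delta\le C\delta_0$.

Differentiating $u(x_\pm,t)=\theta$ gives

$$F_\pm=\frac{|u_x(x_\pm,t)|}{2c\sin^2\Delta}\,b_\pm'=(1+O(\delta_0))\,b_\pm' .$$

We may thus replace the left sides of (9) and (10) by $\phi'$ and $w'$.

For small $\alpha>0$, write $\|\cdot\|=|\cdot|_{-\alpha}$ and $N_*=\|N\|+\|w'\|$. Below, $o(1)$ refers to $\alpha\downarrow0$, and $\mathcal R$ denotes any quantity bounded by $C_\alpha(\varepsilon+\delta_0^{1/2}\mathcal N)$.

*Step 1: the width.* By (7), both $\|Km\|$ and $\|kn\|$ are at most $(d+o(1))N_*$. Since $m,n\ge0$, the same bound holds for $\|Km-kn\|$. Similarly,

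$$\|m\|\le(2cG_1+o(1))N_*,\qquad \|n-m\|\le(2G_1+o(1))N_*.$$

Equation (10) gives $\|w'+\omega w\|\le(\Omega+o(1))N_*+\mathcal R$. Therefore

$$\|w\|\le(\Omega/\omega+o(1))N_*+\mathcal R,\qquad \|w'\|\le(2\Omega+o(1))N_*+\mathcal R.\tag{14}$$

*Step 2: a direct bound on the speed.* Equations (7) and (9) give $\|\phi'\|\le(G+o(1))N_*+\mathcal R$. Hence

$$N_*\le(G+4\Omega+o(1))N_*+\mathcal R .\tag{15}$$

Under the hypothesis of part 3, Lemma 4 shows that $G+4\Omega<1$.

*Step 3: the sharp bound.* Assume the hypothesis of part 2, and let $v$ solve

$$v+BT_{\tilde P}*v=hw+hG_2\,P*E_k*w'.$$

The identity $E_k=cE_K+dE_K*E_k$ gives

$$1-\hat{\mathcal K}-(1-G)\hat E_K=\frac{z(1+B\hat T_{\tilde P})}{z+K},\qquad \hat J=\frac{h(1+G_2z\hat P\hat E_k)}{z+K}.$$

It follows that

$$v=\mathcal K*v+(1-G)E_K*v+J*w'+hw(0)e^{-Kt}.$$

Subtract this from $|\phi'|\le\mathcal K*N+J*w'+|R_1|$. Since $N=\max\{|\phi'|,|w'|\}$,

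$$N-v\le\max\Big\{|w'|-v,\ \ \mathcal K*(N-v)-(1-G)E_K*v+|R_1|+h|w(0)|e^{-Kt}\Big\}.$$

Let $S=\|\max(N-v,0)\|$. Because $\mathcal K\ge0$, either $S\le\|w'\|+\|v\|$ or

$$S\le(G+o(1))S+(1-G+o(1))\|v\|+\mathcal R .$$

In the second case the factor $1-G$ cancels, leaving $S\le(1+o(1))\|v\|+\mathcal R$. In both cases,

$$N_*\le2\|w'\|+(2+o(1))\|v\|+\mathcal R.$$

Lemma 7 and (14) now give

$$N_*\le\Big\{\Omega\Big[4+\frac{7.5d}{c^2}\Big(\frac1\omega+2G_2\Big)\Big]+o(1)\Big\}N_*+\mathcal R .\tag{16}$$

By Lemma 4 and $G<1$, we have $\Omega\le(\frac43-\frac56G_2)\cot\Delta$. Also $1/\omega<1.1$ and $(\frac43-\frac56G_2)(1.1+2G_2)\le1.93$. The leading coefficient in (16) is therefore at most

$$\Big(\frac{16}3+\frac{14.5d}{c^2}\Big)\cot\Delta,$$

which is less than $1$ by (W).

*Step 4: continuation.* Fix $\alpha<1$ so small that the coefficient in (15), respectively (16), is below $1$. Together with (14), this gives $\mathcal N\le C(\varepsilon+\delta_0^{1/2}\mathcal N)$. Now fix $\delta_0$ small enough that $\mathcal N\le C\varepsilon$, independently of $t_1$.

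Integrating the edge speeds gives $|b_\pm|\le C\varepsilon$. By (8), $\|q-Q\|_1+\|a-A\|_\infty\le C\varepsilon$. The equation for $u$ then gives $\|u-U\|_{C^1}\le C\varepsilon$. For small $\varepsilon$ the solution never reaches distance $\delta_0$, so it is global.

Finally, $w\to0$ and $\phi\to\phi_\infty=O(\varepsilon)$, both with error $O(\varepsilon e^{-\alpha t})$. Estimate (8) and the equation for $u$ give convergence at the same rate to the bump translated by $\phi_\infty$. ∎

### 4.4 The Evans function and nonlinear instability

Prescribe for each edge whether it advances ($b_\pm'>0$) or retreats ($b_\pm'<0$), and work on $(-\infty,0]$. The bounds in Lemma 5 are then equalities. With $V=(b_+',b_-')$, equations (9) and (10) without their remainders take the form $(F_+,F_-)=\mathcal A*V$. The matrix kernel $\mathcal A$ is bounded on $[0,\infty)$ and depends on the prescribed signs.

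For $z>0$, the function $V^0e^{zt}$ solves $V=\mathcal A*V$ exactly when

$$O_{s_+}V^0_+=O_{s_-}V^0_-,\qquad W_{s_+}V^0_++W_{s_-}V^0_-=0.\tag{17}$$

Here $s_\pm\in\{\mathrm a,\mathrm r\}$ records advance or retreat, and

$$O_{\rm a}=1-(2G_1+G_2\hat P)\frac K{z+K},\qquad O_{\rm r}=1-G_2\hat P\frac k{z+k},$$

$$W_{\rm a}=1+\frac\omega z-\frac d{z+K}\Big(\frac\kappa c-2\zeta+2K\hat M\Big),\qquad W_{\rm r}=1+\frac\omega z+\frac{2d}{z+k}\big(\zeta-k\hat M\big).$$

All four functions tend to $1$ as $z\to\infty$. Set

$$\mathcal E=O_{\rm a}W_{\rm r}+O_{\rm r}W_{\rm a}.$$

The functions $W_{\rm a}$, $W_{\rm r}$ and $\mathcal E$ are the counterparts of the expansion, contraction and shift Evans functions of [1].

**Proposition 8.** *If one of $W_{\rm a},W_{\rm r},\mathcal E$ has a positive real zero, then the bump is unstable.*

*Proof.* A zero of $W_{\rm a}$ gives the solution $V^0=(1,1)$ of (17), and a zero of $W_{\rm r}$ gives $V^0=(-1,-1)$. If neither has a positive zero, both are positive, and a zero of $\mathcal E$ gives $V^0=(W_{\rm r},-W_{\rm a})$. In every case there is a mode $V^0e^{\lambda t}$, with $\lambda>0$, whose components are nonzero and have the prescribed signs. We correct it to an exact solution by a variant of the Lyapunov–Perron method.

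*Step 1: inverting the linear part.* The analytic function $\det(\mathrm{Id}-\hat{\mathcal A})$ tends to $1$ at infinity in $\operatorname{Re}z\ge\lambda$. We can thus choose $\lambda'\in(\lambda,3\lambda/2)$ so that it has no zero on $\operatorname{Re}z=\lambda'$.

Wiener's theorem [10, Chapter 2] states the following. If a matrix kernel $\mathcal B\in L^1(\mathbb R)$ satisfies $\det(\mathrm{Id}-\hat{\mathcal B}(i\xi))\ne0$ for all real $\xi$, then the inverse of $\mathrm{Id}-\mathcal B*$ is the identity plus convolution with an $L^1(\mathbb R)$ kernel. Applied to $e^{-\lambda't}\mathcal A$, it gives a bounded inverse $\mathcal I$ of $\mathrm{Id}-\mathcal A*$ on $e^{\lambda't}L^\infty(\mathbb R)$.

For small $\varepsilon$ and $t\le0$, consider

$$V=\varepsilon V^0e^{\lambda t}+\tilde V,\qquad |\tilde V|_{\lambda'}\le\varepsilon^{5/4},\qquad b_\pm(t)=\int_{-\infty}^tV_\pm .\tag{18}$$

These edges are strictly monotone in the prescribed directions.

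*Step 2: the resources.* Write $q=Q+\chi_0p+\tilde\rho$ and $a=A+\eta$. The resource equations hold if

$$\tilde\rho_t=-(k+\beta\chi+\gamma\eta)\tilde\rho+\big(\beta(1-\chi)-\gamma\eta\big)\chi_0p-\beta(\chi-\chi_0)Q,$$

$$(p,\eta)(t)=-\int_{-\infty}^te^{-(t-s)\Lambda}(0,\tilde\rho_t(s))\,ds .$$

Given $(p,\eta)$ with $|(p,\eta)|_{\lambda,\infty}\le C_1\varepsilon$, take the bounded solution of the first equation and insert it in the second. By (4), the image has norm at most $C\varepsilon+O_{C_1}(\varepsilon^2)$, with $C$ independent of $C_1$. The map has Lipschitz constant $O_{C_1}(\varepsilon)$. It is therefore a contraction for large $C_1$ and small $\varepsilon$.

Since $\tilde\rho$ is uniformly bounded, the fixed point is Lipschitz in $\chi$ for the norm $|\cdot|_{\lambda,1}$. We obtain

$$\|q-Q\|_1+\|\eta\|_\infty\le C\varepsilon e^{\lambda t}.$$

In particular $a>0$, so the bounded solution $q$ lies in $[0,1]$. The total resource is constant and equals its limit $2\pi$ at $t=-\infty$.

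*Step 3: the edges.* We solve

$$V_\pm=\frac{\tan\Delta}{\tan(\Delta+w)}F_\pm .\tag{19}$$

Write the right side as $\mathcal A*V+R[V]$. Lemma 6, applied with $t_1=t$, gives

$$|R[V](t)|\le C(\varepsilon e^{\lambda t})^{3/2}.$$

Extend $R[V]$ by zero to $t>0$. For small $\varepsilon$, the map $\tilde V\mapsto(\mathcal IR[V])|_{t\le0}$ then preserves the ball in (18).

This ball is convex, and it is compact and metrizable in the weak-* topology. Weak-* convergence in it implies convergence of $b_\pm$ in $|\cdot|_\lambda$, because $\lambda'>\lambda$. By Step 2, $F_\pm$ then converges pointwise, as does $\mathcal A*V$. Thus $R[V]$ converges pointwise under a common bound, and the map is weak-* continuous.

The Schauder–Tychonoff theorem provides a fixed point. Since $\mathcal A$ is supported in $[0,\infty)$, this fixed point solves (19) on $t\le0$. The right side of (19) is continuous, so $b_\pm\in C^1$.

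*Step 4: the activity.* Set

$$u=\frac{\theta\cos(x-\phi)}{\cos(\Delta+w)}.$$

Its active set is $I(t)$. By (19) and $\theta\tan\Delta=2c\sin^2\Delta$, the first equation in (1) holds at $x_\pm$. Its residual is a linear combination of $\cos x$ and $\sin x$, and $0<x_+-x_-<\pi$, so the residual vanishes identically.

We have constructed a solution that converges to the bump as $t\to-\infty$. Its edges are moving at $t=0$, so it is not a translate of the bump at that time. ∎

*Proof of Theorem 1, part 1.* If $\omega<0$, then $W_{\rm r}\to-\infty$ as $z\downarrow0$, so $W_{\rm r}$ has a positive zero.

Suppose $\omega>0$ and $G>1$. Since $O_{\rm a}+O_{\rm r}=2(1-\hat{\mathcal K})$,

$$\lim_{z\downarrow0}z\,\mathcal E(z)=2\omega(1-G)<0,\qquad \lim_{z\to\infty}\mathcal E(z)=2 .$$

Thus $\mathcal E$ has a positive zero. Proposition 8 applies in both cases. ∎

*Proof of Theorem 1, part 4.* By scaling $(\beta,\gamma)$ and choosing $D$, we can give $G_1$ and $G_2$ any positive values. First take $G_1+G_2=1$. We have

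$$\mathcal E=2(1-\hat{\mathcal K})W_{\rm r}-O_{\rm r}(W_{\rm r}-W_{\rm a}).$$

Here $O_{\rm r}(0)=G_1$ and $(W_{\rm r}-W_{\rm a})(0+)=2G_1(\kappa+2d\zeta)=2G_1(1-\omega)$. Hence

$$\mathcal E(0+)=2\omega\operatorname{mean}(\mathcal K)-2G_1^2(1-\omega),$$

where

$$\operatorname{mean}(\mathcal K)=\frac1K+G_2\Big(\frac1K+\tau_1+\tau_2+G_1\Big).$$

As $G_2\downarrow0$, we have $K\to h$ and $D\to\infty$. So $\mathcal E(0+)$ tends to $2\omega/h-2(1-\omega)$. This is negative because $\omega<d/(1+c)=h/(1+h)$.

Fix a small $G_2$ and a point $z_0>0$ with $\mathcal E(z_0)<0$. Now increase $D$ slightly, so that $G<1$. The resolvent $(z_0+\Lambda)^{-1}$ depends continuously on $D$ as a map into the form domain, so $\mathcal E(z_0)$ remains negative. Thus $\mathcal E$ has a positive zero, and Proposition 8 applies. ∎

## 5 Comparison with simulations and mechanistic interpretation

Figure 4 of [1] uses $(\beta,\gamma,\theta)=(0.06,2,0.1)$, which Corollary 2 covers. For these values,

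$$\Delta\approx1.506,\qquad c\approx0.779,\qquad D_*\approx0.452.$$

This agrees with the drift reported there at $D=0.05$ and the stabilization at $D=0.7$.

The two terms of $G$ describe two ways in which motion reinforces itself. First, an advancing edge recruits synapses that have not yet been depleted, and their extra output pulls the bump forward. This contributes $G_1$, which does not depend on $D$.

Second, newly active tissue passes resource to the astrocytes, while newly silent tissue withdraws it. The resulting gradient replenishes the front of the bump more than the back. This contributes $G_2$, which diffusion reduces in proportion to $1/D$.

As $\theta\downarrow0$ on the wide branch, the gain tends to

$$\frac1\gamma+\frac{1-c}D,\qquad\text{where }\ \gamma(1-c)^2=2\beta c .$$

Since $G_1>1/\gamma$ for every bump, all wide bumps are unstable when $\gamma\le1$, however large $D$ is.

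## 6 Discussion

Under (W), the drift gain decides nonlinear stability whenever $G\ne1$. In particular, no oscillatory or sign-changing instability can precede drift in that regime. For every wide bump, part 3 of Theorem 1 shows that sufficiently fast resource exchange, at fixed $\beta/\gamma$, together with sufficiently strong diffusion gives stability. Part 4 shows that near the fold the coupling of width and position can destabilize a bump before $G$ reaches $1$.

The constants in (W) are not optimized. We have not determined the full stability boundary when (W) fails, and we have not treated $G=1$, the fold $\omega=0$, or $D=0$. The instability result also leaves open whether departing solutions approach traveling bumps.

## Appendix A. Proof of the width estimate

We prove Lemma 4. Work in the even part of the range of $\Pi$. Let $\mathbf f=\Pi(r\cos,0)$, and now let $\mathbf y_\Delta$ represent $\mathbf y\mapsto\eta(\Delta)$ with respect to $\mathfrak a$ on this space. Then

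$$Y_{\cos}(\Delta,t)=\langle e^{-t\Lambda/2}\mathbf f,\ \Lambda e^{-t\Lambda/2}\mathbf y_\Delta\rangle .$$

The Cauchy–Schwarz inequality and the spectral theorem give

$$\int_0^\infty|Y_{\cos}(\Delta,t)|\,dt\le\langle\Lambda^{-1}\mathbf f,\mathbf f\rangle^{1/2}\,\mathfrak a(\mathbf y_\Delta)^{1/2}.\tag{20}$$

The two factors are the norms of the functionals $\langle\mathbf f,\mathbf y\rangle$ and $\eta(\Delta)$ with respect to $\mathfrak a^{1/2}$.

To estimate them, put

$$g=p/r-\eta\ \text{ on }I_0,\qquad \varsigma=\frac c{1+c}<\frac12,\qquad \nu=\frac{\varsigma\chi_0}{2\Delta}+\frac{1-\varsigma}{2\pi}.$$

The condition $\int p+\int\eta=0$ reads $\int\nu\eta+\frac\varsigma{2\Delta}\int g=0$. Therefore

$$\eta(\Delta)=-\frac\varsigma{2\Delta}\int_{I_0}g-\int_{\mathbb T}H_1\eta_x,$$

$$\frac{\langle\mathbf f,\mathbf y\rangle}r=\int_{I_0}\Big(\cos x-\frac{\varsigma\sin\Delta}\Delta\Big)g-\int_{\mathbb T}H_2\eta_x .$$

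Here $H_1$ and $H_2$ are odd. With $\Xi(x)=2\int_0^x\nu$, they are given on $(0,\pi)$ by

$$H_1=\tfrac12(\mathbf 1_{x>\Delta}-\Xi),\qquad H_2=\sin(\min\{x,\Delta\})-\Xi\sin\Delta .$$

The coefficients of $g$ have squared $L^2$ norms at most $1/(8\Delta)$ and $\pi/2$, respectively.

Since $x/\pi\le\Xi\le\min\{x/\Delta,1\}$, we have $0\le H_2\le(1-x/\pi)\sin(\min\{x,\pi/2\})$. Hence

$$\|H_2\|_2^2\le\frac{3\pi}8-\frac3{4\pi}<0.94 .$$

The function $H_1$ is piecewise linear, and

$$\|H_1\|_2^2=\frac23\Big[\pi\Big(\frac{\Xi(\Delta)}2-\frac{\pi-\Delta}{2\pi}\Big)^2+\frac{\Delta(\pi-\Delta)}{4\pi}\Big].$$

Since $\Delta/\pi\le\Xi(\Delta)\le3/4$, this is at most $\pi/12$ for $\Delta\ge\pi/4$, and at most $5\pi/96$ for $\Delta\ge3\pi/8$.

Apply Cauchy–Schwarz to both functionals, and use $d/\Gamma=2\Delta G_1/\pi$ and $d/D=jG_2$. Then (20) yields

$$\frac\Omega{\cot\Delta}\le\Big(\cot\Delta+\frac1\Delta\Big)G_1+\frac\pi{2\Delta\sin\Delta}\sqrt{X_1X_2},$$

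where

$$X_1=\frac{G_1}{4\pi}+j\|H_1\|_2^2\,G_2,\qquad X_2=\Delta G_1+0.94\,jG_2 .$$

Monotonicity in $\Delta$ and the inequality $\sqrt{X_1X_2}\le\frac12(3X_1+X_2/3)$ give the following upper bounds.

| Quantity | $\Delta\ge\pi/4$ | $\tan\Delta\ge6$ |
|---|---|---|
| $j$ | $1.56$ | $1.06$ |
| $\cot\Delta+1/\Delta$ | $2.28$ | $0.88$ |
| $\pi/(2\Delta\sin\Delta)$ | $2.83$ | $1.14$ |
| $X_1$ | $0.08G_1+0.41G_2$ | $0.08G_1+0.174G_2$ |
| $X_2$ | $1.58G_1+1.47G_2$ | $1.58G_1+G_2$ |
| $\sqrt{X_1X_2}$ | $0.384G_1+0.86G_2$ | $0.384G_1+0.43G_2$ |
| $\Omega/\cot\Delta$ | $3.37G_1+2.44G_2$ | $1.32G_1+0.5G_2$ |

The last row proves the lemma. ∎

## References

1. N. Palmer, H. L. Cihak, D. Avitabile and Z. P. Kilpatrick, *Astrocytic resource diffusion stabilizes persistent activity in neural fields*, arXiv:2604.10036 (2026).
2. S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybern. 27 (1977), 77–87.
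3. S. Coombes and M. R. Owen, *Evans functions for integral neural field equations with Heaviside firing rate function*, SIAM J. Appl. Dyn. Syst. 3 (2004), 574–600.
4. Z. P. Kilpatrick and P. C. Bressloff, *Stability of bumps in piecewise smooth neural fields with nonlinear adaptation*, Physica D 239 (2010), 1048–1060.
5. P. C. Bressloff and Z. P. Kilpatrick, *Two-dimensional bumps in piecewise smooth neural fields with synaptic depression*, SIAM J. Appl. Math. 71 (2011), 379–408.
6. H. L. Cihak and Z. P. Kilpatrick, *Multiscale motion and deformation of bumps in stochastic neural fields with dynamic connectivity*, Multiscale Model. Simul. 22 (2024), 178–203.
7. N. Parks and Z. P. Kilpatrick, *Heterogeneous delays bias bump stability while preserving a continuous attractor*, arXiv:2612.27747 (2026).
8. L. Hou, *Orbital stability and pinning of fronts in hysteretic reaction–diffusion–ODE systems*, arXiv:2612.28576 (2026).
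9. C. C. A. Fung, K. Y. M. Wong, H. Wang and S. Wu, *Dynamical synapses enhance neural information processing: gracefulness, accuracy and mobility*, arXiv:1104.0305 (2011).
10. G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.
11. G. Gripenberg, *A Volterra equation with nonintegrable resolvent*, Proc. Amer. Math. Soc. 73 (1979), 57–60.
12. K. Wimmer, D. Q. Nykamp, C. Constantinidis and A. Compte, *Bump attractor dynamics in prefrontal cortex explains behavioral precision in spatial working memory*, Nat. Neurosci. 17 (2014), 431–439.
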